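# Classification Between the Borel Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier decides in the limit whether a function belongs to a set $\mathcal A$ by asking first-order queries about the function. Gasarch, Pleszkoch, Stephan and Velauthapillai proved that every set classifiable with $a$ quantifier blocks is $\mathbf\Delta^0_{a+2}$. They obtained exact Borel descriptions when the number of blocks is unrestricted.

We prove the sharp form of their theorem for every number $a\ge1$ of blocks and every mindchange bound, whether finite, ordinal or absent. We characterize (1) the classifiable sets (Theorem 3.3), (2) the sets with a classifiable homeomorphic copy, (3) the sets all of whose continuous preimages are classifiable, and (4) the sets all of whose homeomorphic copies are classifiable. We also find (5) all inclusions between the resulting classes. Items (2)–(5) form Theorem 5.1. Item (5) corrects an equality stated in their paper.

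## 1 Introduction

Let $\mathcal{FS}$ be the set of binary sequences with finitely many ones. It can be classified in the limit by asking, for each $n$, whether there is a one beyond place $n$. Now cut the places into blocks of lengths $1,2,3,\dots$, and let $\mathcal{EB}$ be the set of sequences in which almost all blocks have even sum. Both sets are $\mathbf\Sigma^0_2$. We will see that existential queries cannot classify $\mathcal{EB}$ in any query language. Yet if the last bit of each block is replaced by the parity of the block, which is a homeomorphism, then $\mathcal{EB}$ becomes as easy as $\mathcal{FS}$.

Let $\mathcal{LR}$ be the set of sequences with arbitrarily long runs of ones. To classify it, guess YES, ask for each $n$ whether there is a run of length $n$, and switch to NO after a negative answer. This takes one quantifier and one mindchange. One might expect a second quantifier block to remove the mindchange, but it does not. In both examples the obstacle is that a single query mentions the function only a fixed number of times.

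Write $\mathrm Q_a\mathrm{DE}[all]$ for the sets classifiable with $a$ quantifier blocks in some language. A subscript on DE bounds the mindchanges. The main theorem of Gasarch, Pleszkoch, Stephan and Velauthapillai [8, Theorem 5.2] states that these classes form a proper hierarchy and that

$$\mathrm Q_a\mathrm{DE}[all]\subseteq\mathbf\Delta^0_{a+2},\qquad \mathrm{QDE}_0[all]=\mathbf\Delta^0_\omega,\qquad \mathrm{QDE}[all]=\mathbf\Delta^0_{\omega+1}.$$

We settle how the finite levels relate to topology. Without a mindchange bound, our results include the following.

- For $a\ge1$, *some* homeomorphic copy of $\mathcal A$ is in $\mathrm Q_a\mathrm{DE}[all]$ iff $\mathcal A\in\mathbf\Delta^0_{a+2}$.
- For $a\ge2$, *every* homeomorphic copy of $\mathcal A$ is in $\mathrm Q_a\mathrm{DE}[all]$ iff $\mathcal A\in\mathbf\Delta^0_{a+1}$.

These are therefore the best necessary condition and the best sufficient condition that topology can give. Theorem 5.1 finds both conditions for all $a\ge1$ and all mindchange bounds. It also shows that one more quantifier block does not in general save a single mindchange, while two more blocks save all of them. In particular the equality $\mathrm Q_a\mathrm{DE}[all]=\mathrm Q_{a+1}\mathrm{DE}_0[all]$ of [8, Theorem 4.3] fails for every $a$.

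Classification from initial segments was studied by Wiehagen and Smith [18], and topologically by Ben-David [5] and Kelly [10]. Ordinal mindchange bounds are due to Freivalds and Smith [7], and Alexander [2] related them to the difference hierarchy over the open sets. After [8], the closest work is that of Alexander [1, 2], who characterized higher ambiguous Borel classes by guessing with extra information. His language [1] has terms that read an initial segment of variable length, so the obstacle above does not arise in it. Sipser [14] and Leach [12] obtained lower bounds on Borel rank from infinite circuits. Our classes lie strictly between Borel classes, so rank arguments do not locate them. Counting the occurrences of the function symbol appears, for existential queries, in [8, Theorem 4.4]. The analogous link between quantifier blocks and circuit depth is standard for finite words; see [4]. Other borrowed tools are credited where they are used.

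## 2 Definitions and Notation

Fix an alphabet $\Sigma$ with $\{0,1\}\subseteq\Sigma\subseteq\mathbb N$. The spaces $\mathcal F=\Sigma^\omega$ and $\mathcal C=\{0,1\}^\omega$ carry the product topology. We write $\sigma\preceq f$ if $\sigma$ is a prefix of $f$, and put $\mathcal F_\sigma=\{f\mid\sigma\preceq f\}$. The complement of $\mathcal A$ is $\overline{\mathcal A}$, and its boundary is $\partial\mathcal A$. A *cylinder of width $k$* is a set obtained by prescribing the values at $k$ or fewer places. The empty set also counts as a cylinder. For standard descriptive set theory see [9].

**Definition 2.1** (following [8]) A *query language* has the logical symbols, constants for all numbers, symbols for some functions and relations on $\mathbb N$, and a unary function symbol $f$. The functions and relations need not be recursive. A *query* is a first-order sentence in prenex form. A *classifier* is a total Turing machine that computes, from the answers received so far, the next query and a guess YES, NO or DK ("don't know"). It *classifies* $\mathcal A$ if on every $f\in\mathcal F$ its guesses converge to the answer to "$f\in\mathcal A$?". We may assume that DK occurs only before the first YES or NO. A *mindchange* is a switch between YES and NO.

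**Definition 2.2** A *bound* is a countable ordinal or the symbol $*$, which is larger than all countable ordinals. Every classifier obeys $*$. A classifier obeys an ordinal $\alpha$ if there is a *counter*: a map from answer strings to ordinals $\le\alpha$ that, along the run on any $f$, never increases and decreases at each mindchange. The counter need not be recursive.

The class $\mathrm Q_a\mathrm{DE}_\alpha[all]$ consists of the sets classified, in some language, by a classifier that obeys $\alpha$ and uses at most $a$ quantifier blocks per query. The value $a=\omega$ means no restriction on the blocks. From now on we omit $[all]$.

**Definition 2.3** Let $\mathcal A\subseteq X$, let $\Gamma$ be a family of subsets of $X$, and let $\alpha$ be countable. Consider sets $Y_\xi,N_\xi\in\Gamma$ for $\xi\le\alpha$. The *level* of a point is the least $\xi$, if there is one, such that the point lies in $Y_\xi\cup N_\xi$. Suppose that every point $f$ of level $\xi$ satisfies

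$$f\in Y_\xi\Rightarrow f\in\mathcal A,\qquad f\in N_\xi\Rightarrow f\notin\mathcal A.$$

The sets form a *$\Gamma$-cover of height $\alpha$* for $\mathcal A$ if every point of $X$ has a level. They form a *half cover* if every point of $\mathcal A$ has a level. "Height $*$" means "some countable height". The class $\mathbf B_{a,\alpha}$ consists of the sets with a $\mathbf\Sigma^0_a$-cover of height $\alpha$.

**Note 2.4** Half covers $(Y_\xi,N_\xi)$ for $\mathcal A$ and $(Y'_\xi,N'_\xi)$ for $\overline{\mathcal A}$ combine into the cover $(Y_\xi\cup N'_\xi,\ N_\xi\cup Y'_\xi)$ for $\mathcal A$. In the usual terminology, $\mathbf B_{a,\alpha}$ consists of the sets that lie, together with their complements, in the difference class $D_{\alpha+1}(\mathbf\Sigma^0_a)$. It is closed under continuous preimages. The Hausdorff–Kuratowski theorem [9, 22.27] says that in every Polish space

$$\mathbf B_{a,*}=\mathbf\Delta^0_{a+1}=\mathbf B_{a+1,0}.\tag{1}$$

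Our lower bounds transport covers by a form of Vaught's category transform [17].

**Lemma 2.5** *Let $\mathcal A\subseteq X$ and $\mathcal S\subseteq X'$. For each $y\in X'$ let $K_y$ be a nonempty Polish space with a map $e_y:K_y\to X$. Assume that $e_y^{-1}(\mathcal A)$ is comeager for $y\in\mathcal S$ and meager for $y\notin\mathcal S$. For $P\subseteq X$ put*

$$P^\triangle=\{y\mid e_y^{-1}(P)\text{ is nonmeager}\}.$$

*Then $\triangle$ commutes with countable unions, and it turns a cover for $\mathcal A$ into a cover for $\mathcal S$.*

**Proof:** The first statement is clear. With the Baire category theorem it shows that every $y$ has a level. Suppose $y$ has level $\xi$ and $y\in Y_\xi^\triangle$. The sets of smaller index have meager preimages under $e_y$. So $e_y$ maps a nonmeager set to points of $Y_\xi$ of level $\xi$. These points are in $\mathcal A$, and hence $y\in\mathcal S$. The case $y\in N_\xi^\triangle$ is symmetric. ∎

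## 3 Classification with Covers

This section replaces classifiers by covers, in a way that keeps track of the number of occurrences of $f$.

**Definition 3.1** For $k\ge1$ let $\mathbf P^k_0$ be the class of cylinders of width $k$. Let $\mathbf P^k_{a+1}$ consist of the complements of countable unions of sets in $\mathbf P^k_a$. Let $\mathbf W_a$ consist of the countable unions of sets in $\bigcup_k\mathbf P^k_a$. Put $\mathbf W_\omega=\mathbf\Sigma^0_\omega$.

Thus the width may be unbounded only in the outermost union.

**Lemma 3.2** *Let $a\in\mathbb N$ and $k\ge1$.*

(i) *The classes $\mathbf P^k_a$ increase with $a$ and $k$. For $a\ge1$ they contain all cylinders and singletons and are closed under countable intersections.*

(ii) *$\mathbf W_0=\mathbf\Sigma^0_1$, and $\mathbf\Sigma^0_a\subseteq\mathbf W_a\subseteq\mathbf\Sigma^0_{a+1}$ for $a\ge1$.*

(iii) *Each set in $\mathbf P^k_a$ is defined by a query with $a$ blocks and $k$ occurrences of $f$.*

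(iv) *Each Boolean combination of queries with at most $a$ blocks defines a set in $\mathbf W_a$.*

**Proof:** The complement of a cylinder or a singleton is a countable union of cylinders of width 1. Part (i) follows by induction. In particular, open sets are countable unions of sets in $\mathbf P^1_1$. By induction, $\mathbf\Sigma^0_a$ sets are countable unions of sets in $\mathbf P^1_a$. Also $\mathbf P^k_a\subseteq\mathbf\Pi^0_a$ for $a\ge1$. This gives (ii).

Unfolding Definition 3.1 describes a set in $\mathbf P^k_a$ by

$$\neg\exists x_1\,\neg\exists x_2\cdots\neg\exists x_a\ R\big(\vec x,f(p_1(\vec x)),\dots,f(p_k(\vec x))\big)$$

for a suitable relation $R$ and functions $p_i$. This gives (iii).

For (iv), consider a quantifier-free formula with at most $k$ occurrences of $f$. Once numbers are substituted for its variables, it is evaluated by reading at most $k$ values of $f$. So it and its negation define countable unions of cylinders of width $k$. By induction, a query with this matrix and $a\ge1$ blocks, the first universal, defines a set in $\mathbf P^k_a$. Its negation defines a countable union of sets in $\mathbf P^k_{a-1}$. Both sets are in $\mathbf W_a$, which is closed under finite unions and intersections. ∎

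A $\mathbf W_a$-cover breaks into countably many *pieces* from the classes $\mathbf P^k_a$. For $a=\omega$ the pieces come from the classes $\mathbf P^k_b$ with $b$ finite. Each piece inherits an index $\xi$ and a label YES or NO.

**Theorem 3.3** *For $a\le\omega$ and every bound $\alpha$, a set is in $\mathrm Q_a\mathrm{DE}_\alpha$ iff it has a $\mathbf W_a$-cover of height $\alpha$.*

**Proof:** Suppose a cover is given. Take a language with a query for each piece. Add a function that codes the list of these queries, their labels and the order of their indices. A classifier can read this function by quantifier-free queries. It asks about the pieces in turn. Whenever a piece contains $f$ and has smaller index than all earlier pieces containing $f$, the classifier adopts its label. That index becomes the counter, which starts at $\alpha$. The counter ends at the level of $f$, so the final guess is correct.

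Conversely, let $M$ classify $\mathcal A$. Suppose first that $\alpha$ is countable. For each answer string $\tau$, the functions that produce $\tau$ form a set $E_\tau\in\mathbf W_a$. Let $Y_\xi$ be the union of the $E_\tau$ for which the counter is $\xi$ and the guess is YES. Define $N_\xi$ likewise with NO. Every $f$ has a level $\xi$. A guess YES or NO made on $f$ with counter $\xi$ is final, since a later mindchange would give $f$ a smaller level. So we have a cover.

Now let $\alpha=*$. An *instance* is a sentence obtained from a query of $M$ by deleting an initial part of the quantifier prefix, possibly empty, and substituting numbers for the freed variables. There are countably many instances. Let $\mathcal T_n$ be the topology generated by the cylinders, the sets defined by instances with at most $n$ quantifiers, and their complements.

Making a closed set clopen preserves being Polish, and so does joining countably many Polish refinements of a Polish topology [9, 13.2, 13.3]. Now $\mathcal T_0$ is the usual topology, and an instance with $n+1$ quantifiers defines a set that is open or closed in $\mathcal T_n$. Hence all $\mathcal T_n$ are Polish, and so is their join $\mathcal T$.

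By Lemma 3.2(iv), every $\mathcal T$-open set is in $\mathbf W_a$. Each guess of $M$ is a $\mathcal T$-continuous function of $f$, so $\mathcal A$ is $\mathbf\Delta^0_2$ in $\mathcal T$. By (1) it has a $\mathcal T$-open cover of countable height. ∎

**Corollary 3.4** *$\mathrm Q_0\mathrm{DE}_\alpha=\mathbf B_{1,\alpha}$ and $\mathrm Q_\omega\mathrm{DE}_\alpha=\mathbf B_{\omega,\alpha}$. For $1\le a<\omega$ we have $\mathbf B_{a,\alpha}\subseteq\mathrm Q_a\mathrm{DE}_\alpha\subseteq\mathbf B_{a+1,\alpha}$.*

**Note 3.5** Suppose that a map between sequence spaces pulls back each cylinder of width $k$ to a countable union of cylinders of width $k$, for all $k$. Then preimages under it preserve $\mathbf W_a$, and hence $\mathrm Q_a\mathrm{DE}_\alpha$. This applies to the inclusion $\mathcal C\to\mathcal F$ and to the map $f\mapsto\min(f,1)$ from $\mathcal F$ onto $\mathcal C$. So separations over $\{0,1\}$ hold over every alphabet. It also applies to the map

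$$d(x)=x(0)\,0\,x(1)\,0\,x(2)\,0\cdots\qquad(x\in\mathcal C),$$

whose range is nowhere dense in both $\mathcal C$ and $\mathcal F$.

## 4 Classification with One More Quantifier Block

In this section the alphabet is $\{0,1\}$. We show that an additional block need not save any mindchanges. The first case has a short direct proof.

**Theorem 4.1** $\mathcal{LR}\in\mathrm Q_1\mathrm{DE}_1-\mathrm Q_2\mathrm{DE}_0$.

**Proof:** The classifier was given in the introduction. Suppose $\mathcal{LR}\in\mathrm Q_2\mathrm{DE}_0$, so that $\mathcal{LR}\in\mathbf W_2$. Since $\mathcal{LR}$ is comeager, some $P\subseteq\mathcal{LR}$ in some class $\mathbf P^k_2$ is dense in some $\mathcal F_\sigma$. Write $P=\bigcap_iO_i$, where each $O_i$ is a union of cylinders of width $k$.

Every $\tau\succeq\sigma$ is compatible with one of the cylinders of $O_i$. So we can force membership in $O_i$ by appending to $\tau$ a string that has at most $k$ ones and ends in 0. Starting from $\sigma$, do this for $i=0,1,2,\dots$. The result is an element of $P$ whose runs of ones have length at most $|\sigma|+k$, a contradiction. ∎

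**Note 4.2** This refutes [8, Theorem 4.3]. The proof given there merges all queries of a classifier into one formula with parameters. That step can fail when the queries have unboundedly many occurrences of $f$. The hierarchy statement [8, Theorem 5.2(e)], whose proof uses the equality, remains true. It follows from Theorem 5.1 below and the strictness of the Borel hierarchy.

For the general case we use back-and-forth relations in the style of Ash and Knight [3].

**Definition 4.3** A *source* on a countable set $I$ is a nonempty Polish space $K$ with a continuous map $K\to\{0,1\}^I$. A subset of $\{0,1\}^I$ *meets* $K$ if its preimage is nonempty. It is *meager* or *comeager in* $K$ if its preimage is. The following are again sources in the natural way: nonempty open subsets of a source, disjoint sums $K\sqcup K'$ of sources on the same set, and countable products of sources on disjoint sets.

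Fix $k\ge1$. For sources $K,K'$ on the same set define:

- $K\le_1K'$ if every cylinder of width $k$ that meets $K'$ also meets $K$.
- $K\le_{a+1}K'$ if $K'\le_aK$, and every nonempty open subset of $K'$ contains a nonempty open $V$ such that $V\le_aU$ for some nonempty open $U\subseteq K$.

**Lemma 4.4** *For all $a\ge1$:*

(i) *$K\le_aK$.*

(ii) *If $K\le_aK'$, then $K\le_aK\sqcup K'$ and $K\sqcup K'\le_aK'$.*

(iii) *If $K_i\le_aK'_i$ for all $i$, then $\prod_iK_i\le_a\prod_iK'_i$.*

(iv) *If $K\le_aK'$ and $P\in\mathbf P^k_a$ is comeager in $K$, then $P$ is comeager in $K'$.*

**Proof:** Let $a=1$. Parts (i) and (ii) are immediate. Part (iii) holds because a cylinder of width $k$ is a product of such cylinders. In (iv), $P$ is closed and so contains the image of $K$. The cylinders that make up $\overline P$ miss $K$, and therefore miss $K'$.

Assume the lemma for $a$. For (i) at $a+1$, take $V=U$.

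For (ii), we have $K'\le_aK$. By induction $K\sqcup K'\le_aK$ and $K'\le_aK\sqcup K'$, which are the two first clauses. For $K\le_{a+1}K\sqcup K'$, match an open subset of $K$ with itself, and treat an open subset of $K'$ by the hypothesis. For $K\sqcup K'\le_{a+1}K'$, match each open subset of $K'$ with itself.

For (iii), the first clause follows by induction. A nonempty open subset of $\prod K'_i$ contains an open product $\prod V_i$ of the following form. For finitely many $i$ we have $V_i\le_aU_i$ with $U_i\subseteq K_i$ open. For the other $i$ we have $V_i=K'_i\le_aK_i$, and we put $U_i=K_i$. Then $\prod U_i$ is open, and $\prod V_i\le_a\prod U_i$ by induction.

For (iv), write $\overline P=\bigcup_iP_i$ with $P_i\in\mathbf P^k_a$. Suppose $P$ is not comeager in $K'$. By the Baire property, some $P_i$ is comeager in a nonempty open subset of $K'$. It is then comeager in some $V$ with $V\le_aU\subseteq K$, and by induction in $U$. So $P$ is not comeager in $K$. ∎

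**Theorem 4.5** *For each $a\in\mathbb N$ there is a map $\Phi_a:\mathcal C\to\mathcal C$ with the following properties.*

(i) *Preimages of open sets are in $\mathbf W_a$.*

(ii) *For every $\mathcal S\subseteq\mathcal C$ and every bound $\beta$, if $\Phi_a^{-1}(\mathcal S)\in\mathrm Q_{a+1}\mathrm{DE}_\beta$ then $\mathcal S\in\mathbf B_{1,\beta}$.*

**Proof:** *The map.* We use the alternating trees of Sipser [14], with parities at the leaves. For a parameter $n$, let $I_0=\{0,\dots,n\}$ and $I_{j+1}=\mathbb N\times I_j$. An assignment of bits to $I_0$ is *true* if its sum is odd. An assignment to $I_{j+1}$ is a sequence of assignments to $I_j$, and it is *true* if at least one member is false. For $j\ge1$ the false assignments to $I_j$ form a set in $\mathbf P^{n+1}_j$. So for every $j\geq 0$, truth is expressed by a query with $j$ blocks.

Identify $\mathbb N$ with a disjoint union of columns, where column $n$ consists of $n+1$ copies of the set $I_a$ with parameter $n$. Let $\Phi_a(x)(n)$ be the number, modulo 2, of copies in column $n$ on which $x$ is true. Lemma 3.2(iv) gives (i).

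*The sources.* For a parameter $n$, let $T_0$ and $F_0$ be the discrete spaces of true and of false assignments to $I_0$. Define sources on $I_{j+1}$ by

$$T_{j+1}=(T_j\sqcup F_j)^\omega,\qquad F_{j+1}=T_j^{\,\omega}.$$

Comeager many points of $T_{j+1}$ have a member in the summand $F_j$, and countable products of comeager sets are comeager. So by induction the true assignments are comeager in $T_j$, and the false ones are comeager in $F_j$.

With respect to a width $k$ we claim that

$$n\ge k\ \Longrightarrow\ T_j\le_{j+1}F_j.\tag{2}$$

For $j=0$, a nonempty cylinder of width $k$ leaves a place of $I_0$ free and so meets $T_0$. Assume (2) for $j$. Lemma 4.4(ii) gives $T_j\le_{j+1}T_j\sqcup F_j$. By parts (i) and (iii) of that lemma, for all $m\ge0$ and nonempty open $V_1,\dots,V_m\subseteq T_j$,

$$V_1\times\dots\times V_m\times T_j^{\,\omega}\ \le_{j+1}\ V_1\times\dots\times V_m\times(T_j\sqcup F_j)^\omega .$$

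The case $m=0$ is the first clause of $T_{j+1}\le_{j+2}F_{j+1}$, and the general case gives the second clause. This proves (2).

Let $\Omega=\prod_n\{0,\dots,n+1\}$. For $w\in\Omega$, let $K_w$ be the product source that uses $T_a$ on the first $w(n)$ copies of column $n$ and $F_a$ on the others. The set of $x$ with $\Phi_a(x)=w\bmod2$ is comeager in $K_w$.

*Monotonicity.* Write $v\sqsubseteq_mw$ if $v(n)=w(n)$ for $n<m$ and $v(n)\le w(n)$ for $n\ge m$. For $P\in\mathbf P^k_{a+1}$ put

$$D(P,m)=\{w\in\Omega\mid P\text{ is nonmeager in }K_v\text{ for all }v\sqsubseteq_mw\}.$$

This set is closed downwards under $\sqsubseteq_m$. We claim that

$$P\text{ is nonmeager in }K_w\iff w\in\textstyle\bigcup_mD(P,m).\tag{3}$$

Only "$\Rightarrow$" needs proof. The set $P$ is comeager in a nonempty basic open $U\subseteq K_w$. Choose $m\ge k$ such that $U$ restricts only factors in columns below $m$. For $v\sqsubseteq_mw$, the same restrictions define an open $U'\subseteq K_v$. It arises from $U$ by changing some factors $T_a$ to $F_a$ in columns $n\ge k$. By (2) and Lemma 4.4, $U\le_{a+1}U'$, and so $P$ is comeager in $U'$. This proves (3).

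*Choosing $w$.* Suppose that $\Phi_a^{-1}(\mathcal S)$ has a $\mathbf W_{a+1}$-cover. List the sets $D(P,m)$, for all its pieces $P$ and all $m$, as $D_0,D_1,\dots$. Let $m_i$ be the parameter $m$ of $D_i$. For $y\in\mathcal C$ we construct $s(y)\in\Omega$ with $s(y)\bmod2=y$, in such a way that every set $s^{-1}(D_i)$ is open.

Before stage $i$ we have a number $\ell_i$ and integer intervals $J_n$ with $|J_n|\to\infty$. For $n<\ell_i$ the interval $J_n$ is a single number of parity $y(n)$. For $n\ge\ell_i$ it has at least two elements. Initially $\ell_0=0$ and $J_n=\{0,\dots,n+1\}$. Stage $i$ has three steps.

1. Let $\ell_{i+1}$ be the least number above $\ell_i$ and $m_i$ such that $|J_n|\ge3$ for all $n\ge\ell_{i+1}$.
2. For $\ell_i\le n<\ell_{i+1}$, shrink $J_n$ to its least element of parity $y(n)$.
3. Let $z(n)=\lfloor(\min J_n+\max J_n)/2\rfloor$ for all $n$. If $z\in D_i$, replace each $J_n$ by $[\min J_n,z(n)]$. Otherwise replace each $J_n$ by $[z(n),\max J_n]$.

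The conditions on the intervals are preserved. If $z\in D_i$, every $v$ in the new box $\prod J_n$ satisfies $v\sqsubseteq_{m_i}z$, so the box lies in $D_i$. Otherwise every such $v$ satisfies $z\sqsubseteq_{m_i}v$, so the box misses $D_i$. Let $s(y)$ be the unique point common to all the boxes. Stages $0,\dots,i$ read finitely many values of $y$ and decide whether $s(y)\in D_i$. Hence $s^{-1}(D_i)$ is open.

Apply Lemma 2.5 to the sources $K_{s(y)}$. By (3), $P^\triangle=\bigcup_ms^{-1}(D(P,m))$ is open for each piece $P$. So $\mathcal S$ has an open cover of the same height, which proves (ii). ∎

**Corollary 4.6** *Let $a\in\mathbb N$.*

(i) *For each countable $\beta$, some $\mathcal H\subseteq\mathcal C$ has a half $\mathbf W_a$-cover of height $\beta$ but is not in $\mathrm Q_{a+1}\mathrm{DE}_\beta$. Hence $\mathrm Q_a\mathrm{DE}_{\beta+1}\not\subseteq\mathrm Q_{a+1}\mathrm{DE}_\beta$.*

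(ii) *Some $\mathbf\Sigma^0_{a+2}$ subset of $\mathcal C$ is not in $\mathrm Q_{a+1}\mathrm{DE}_*$.*

**Proof:** (i) We start from a classical example. Let $K\subseteq\mathcal C$ be homeomorphic to the ordinal $\omega^{\beta+1}+1$, and let $r:\mathcal C\to K$ be a continuous retraction [9, 2.8]. Let $\operatorname{rk}(y)\le\beta+1$ be the Cantor–Bendixson rank of $r(y)$ in $K$. Let $\mathcal S$ consist of the $y$ whose rank has the parity of $\beta$. For $\xi\le\beta$, use the open set $\{y\mid\operatorname{rk}(y)\le\xi\}$ as $Y_\xi$ if $\xi$ has the parity of $\beta$, and as $N_\xi$ otherwise. Leave the other set empty. This is a half cover for $\mathcal S$.

In any open cover for $\mathcal S$, the level of each $y\in K$ is at least its rank. We show this by induction on the rank. Let $\eta<\operatorname{rk}(y)$. The open set that gives $y$ its level contains a point $y'\in K$ with $\eta\le\operatorname{rk}(y')<\operatorname{rk}(y)$ and with rank of the opposite parity. The level of $y'$ is smaller than that of $y$, and is at least $\eta$ by induction. So the level of $y$ exceeds $\eta$.

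Since rank $\beta+1$ occurs, $\mathcal S\notin\mathbf B_{1,\beta}$. Take $\mathcal H=\Phi_a^{-1}(\mathcal S)$. Adding $Y_{\beta+1}=\emptyset$ and $N_{\beta+1}=\mathcal C$ to its half cover shows that $\mathcal H\in\mathrm Q_a\mathrm{DE}_{\beta+1}$.

(ii) Take $\Phi_a^{-1}(\mathcal{FS})$, and recall that $\mathcal{FS}\in\mathbf\Sigma^0_2-\mathbf\Delta^0_2$. ∎

## 5 The Query Hierarchy inside the Borel Hierarchy

The alphabet is again arbitrary. A *copy* of $\mathcal A$ is its image under a homeomorphism of $\mathcal F$ onto itself. For countable $Z\subseteq\mathcal F$, let $\mathcal F[Z]$ be the Polish space obtained from $\mathcal F$ by making each point of $Z$ isolated.

Give $\Sigma$ the structure of an abelian group with neutral element 0. Cut $\mathbb N$ into consecutive blocks, where block $j$ has $j+1$ places. Let $\pi(f)(j)$ be the sum of the values of $f$ on block $j$. The map $\pi:\mathcal F\to\mathcal F$ is continuous, open and onto.

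**Theorem 5.1** *Let $\alpha,\beta$ be bounds and let $\mathcal A\subseteq\mathcal F$. In (a)–(d) let $1\le a<\omega$.*

**(a)** *$\mathbf B_{a,\alpha}\subsetneq\mathrm Q_a\mathrm{DE}_\alpha\subsetneq\mathbf B_{a+1,\alpha}$, whereas $\mathrm Q_\omega\mathrm{DE}_\alpha=\mathbf B_{\omega,\alpha}$.*

**(b)** *Some copy of $\mathcal A$ is in $\mathrm Q_a\mathrm{DE}_\alpha$ iff $\mathcal A\in\mathbf B_{a+1,\alpha}$. For a suitable copy, three occurrences of $f$ per query suffice.*

**(c)** *Every preimage of $\mathcal A$ under a continuous map $\mathcal F\to\mathcal F$ is in $\mathrm Q_a\mathrm{DE}_\alpha$ iff $\pi^{-1}(\mathcal A)\in\mathrm Q_a\mathrm{DE}_\alpha$ iff $\mathcal A\in\mathbf B_{a,\alpha}$.*

**(d)** *Every copy of $\mathcal A$ is in $\mathrm Q_a\mathrm{DE}_\alpha$ iff $\mathcal A$ is $\mathbf B_{a,\alpha}$ in $\mathcal F[Z]$ for some countable $Z$. If $a\ge3$, or if $a=2$ and $\alpha=*$, this is equivalent to $\mathcal A\in\mathbf B_{a,\alpha}$.*

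**(e)** *For $a,b\in\mathbb N$, we have $\mathrm Q_a\mathrm{DE}_\alpha\subseteq\mathrm Q_b\mathrm{DE}_\beta$ iff one of the following holds:*

- *$b\ge a+2$;*
- *$b\in\{a,a+1\}$ and $\alpha\le\beta$;*
- *$b=a-1$, $\alpha=0$ and $\beta=*$.*

**Proof:** We prove (a) last.

**(b):** Necessity follows from Corollary 3.4. For sufficiency we build auxiliary variables, as in Tseitin's reduction to short clauses [16], into a homeomorphism.

**Claim 1.** *For closed nowhere dense sets $C_0,C_1,\ldots\subseteq\mathcal F$ there is a homeomorphism $h$ of $\mathcal F$ with $h(C_i)\in\mathbf P^3_1$ for all $i$.*

We construct nonempty clopen cells $X_\sigma$, for $\sigma\in\Sigma^*$, by induction on the length of $\sigma$. The cell of the empty string is $\mathcal F$, and each $X_\sigma$ is partitioned by the cells $X_{\sigma v}$ with $v\in\Sigma$. The diameters, in the usual complete metric, will tend to 0. Then the rule $\sigma\preceq h(f)\Leftrightarrow f\in X_\sigma$ defines a homeomorphism. Suppose the cells are defined up to length $n$. We use two operations.

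*Shrinking.* Finitely many further lengths suffice to bring all diameters below a given $\varepsilon>0$. If $\Sigma$ is infinite, split each cell into infinitely many small nonempty clopen sets. If $\Sigma$ is finite, there are finitely many cells, each compact without isolated points. For a large common $t$, split each into exactly $|\Sigma|^t$ small nonempty clopen sets. Take unions of these as the cells of the intermediate lengths.

*Writing.* Let $i$ and a function $g:\Sigma^n\to\{0,1\}$ be given. In each $X_\sigma$ with $|\sigma|=n$, choose a nonempty clopen proper subset that misses $C_i$. Partition it into the cells $X_{\sigma v}$ with $v\ne g(\sigma)$, and let $X_{\sigma g(\sigma)}$ be the rest of $X_\sigma$. This ensures that $x(n)=g(x(0),\dots,x(n-1))$ for all $x\in h(C_i)$.

Go through all pairs $(i,\tau)\in\mathbb N\times\Sigma^*$. For the $t$-th pair, first shrink until the diameters are below $2^{-t}$ and the length $n$ is at least $|\tau|$. Then write $|\tau|+1$ times, so that all $x\in h(C_i)$ satisfy

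$$x(n)=1,\qquad x(n+j+1)=1\iff\big(x(n+j)=1\wedge x(j)=\tau(j)\big)\quad(j<|\tau|).\tag{4}$$

These conditions imply that $x(n+|\tau|)=1$ iff $\tau\preceq x$.

Let $x\notin h(C_i)$. Choose $\tau\preceq x$ such that $\mathcal F_\tau$ misses $h(C_i)$. All members of $h(C_i)$ satisfy the conditions (4) for $(i,\tau)$, and the further condition that the value at $n+|\tau|$ is not 1. The point $x$ must violate one of these conditions, and each involves at most three places. So $x$ lies in a cylinder of width 3 that misses $h(C_i)$. This proves Claim 1.

Now take a $\mathbf\Sigma^0_{a+1}$-cover for $\mathcal A$. Its sets arise from countably many $\mathbf\Sigma^0_2$ sets by $a-1$ rounds of forming countable unions of complements. A closed set is the union of its interior and its nowhere dense boundary. So each of the $\mathbf\Sigma^0_2$ sets is the union of an open set and countably many closed nowhere dense sets. Apply Claim 1 to all these nowhere dense sets. Then $h$ maps the $\mathbf\Sigma^0_2$ sets to countable unions of $\mathbf P^3_1$ sets. Hence it maps the sets of the cover to countable unions of $\mathbf P^3_a$ sets. The classifier from the proof of Theorem 3.3 now classifies $h(\mathcal A)$ as required.

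**(c):** By Corollary 3.4, it suffices to show that $\pi^{-1}(\mathcal A)\in\mathrm Q_a\mathrm{DE}_\alpha$ implies $\mathcal A\in\mathbf B_{a,\alpha}$. Apply Lemma 2.5 to the fibers $K_y=\pi^{-1}(y)$ with their inclusions into $\mathcal F$. We must show that $P^\triangle\in\mathbf\Sigma^0_a$ for $P\in\mathbf P^k_a$. Below, $\rho$ ranges over strings that end at the end of a block, so that $\pi(\mathcal F_\rho)$ is a cylinder.

Let $a=1$ and $y\in P^\triangle$. Since $P$ is closed, it contains a nonempty set $\mathcal F_\rho\cap K_y$. We may assume that $\rho$ fills at least $k$ blocks. A cylinder of width $k$ that meets $\mathcal F_\rho$ leaves a place free in every later block, and therefore meets $\mathcal F_\rho\cap K_y$. So none of the cylinders making up $\overline P$ meets $\mathcal F_\rho$, that is, $\mathcal F_\rho\subseteq P$. Conversely, $P$ is nonmeager in every fiber that meets its interior. Thus

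$$P^\triangle=\pi(\operatorname{int}P)\qquad(P\in\mathbf P^k_1),\tag{5}$$

and this set is open.

For $P\in\mathbf P^k_{a+1}$ write $\overline P=\bigcup_iP_i$ with $P_i\in\mathbf P^k_a$. The Baire property gives

$$P^\triangle=\bigcup_\rho\Big(\pi(\mathcal F_\rho)-\bigcup_i(\mathcal F_\rho\cap P_i)^\triangle\Big).$$

Since $\mathcal F_\rho\cap P_i\in\mathbf P^k_a$, this set is $\mathbf\Sigma^0_{a+1}$ by induction.

**(d):** A $\mathbf\Sigma^0_b$ set of $\mathcal F[Z]$ agrees outside $Z$ with a $\mathbf\Sigma^0_b$ set of $\mathcal F$, and all subsets of $Z$ are $\mathbf\Delta^0_3$. So the two spaces have the same $\mathbf\Sigma^0_b$ sets for $b\ge3$. With (1), this proves the second sentence of (d).

The open sets of $\mathcal F[Z]$ are countable unions of cylinders and singletons. As in Lemma 3.2(ii), it follows that the $\mathbf\Sigma^0_a$ sets of $\mathcal F[Z]$ are in $\mathbf W_a$. The condition in (d) passes to copies, so it is sufficient.

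For necessity we use a game that combines Wadge's reduction game with the perfect set game of Davis [6]. Injective reductions for classes with suitable closure properties go back to Harrington; see [15]. Call a continuous injection into $\mathcal F$ *thin* if its range is nowhere dense in $\mathcal F$.

**Claim 2.** *Let $E\subseteq\mathcal F$ be closed, and let $\mathcal A\subseteq\mathcal F$ and $\mathcal H\subseteq\mathcal C$ be Borel. At least one of the following holds.*

(I) *There is a thin $u:\mathcal C\to E$ with $u^{-1}(\mathcal A)=\mathcal H$.*

(II) *There are a countable $Z$ and a continuous $g:E-Z\to\mathcal C$ such that $g(f)\in\mathcal H\Leftrightarrow f\notin\mathcal A$.*

Two players, Cut and Choose, build a string, which is initially empty. In each round Cut names two incompatible strings $\sigma_0,\sigma_1$. Each must extend the current string by at least two symbols and be a prefix of a member of $E$. Choose picks a bit $b$, and $\sigma_b$ becomes the current string. Cut loses if no move is available. An infinite play produces a sequence $x\in\mathcal C$ of bits and a limit $f\in E$. Cut wins it iff $x\in\mathcal H\Leftrightarrow f\in\mathcal A$. By Martin's theorem that Borel games are determined [9, 20.5], one player has a winning strategy.

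A winning strategy for Cut defines a continuous injection $u:x\mapsto f$ with $u^{-1}(\mathcal A)=\mathcal H$. If the strategy offers $\sigma_0,\sigma_1$ at $\sigma$, then the range meets $\mathcal F_\sigma$ only inside the proper subset $\mathcal F_{\sigma_0}\cup\mathcal F_{\sigma_1}$. So the compact range has empty interior, and (I) holds.

Suppose Choose has a winning strategy. Consider a position consistent with it, with Cut to move. Say that the position *blocks* $f\in E$ if its current string is a prefix of $f$, but no move of Cut makes the strategy pick a prefix of $f$. A position blocks at most one function, since otherwise Cut could offer long prefixes of two blocked functions. So the set $Z$ of blocked functions is countable.

For $f\in E-Z$, let Cut always make the first move, in a fixed enumeration, to which the strategy responds with a prefix of $f$. The play is infinite and has limit $f$. Let $g(f)$ be its sequence of bits. Each round reads finitely many values of $f$, so $g$ is continuous. Since Choose wins, (II) holds. This proves Claim 2.

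We also use an extension theorem: *every homeomorphism between compact nowhere dense subsets of $\mathcal F$ extends to a homeomorphism of $\mathcal F$.* It is due to Knaster and Reichbach [11] for Cantor space and to Pollard [13] for Baire space.

Assume that every copy of $\mathcal A$ is in $\mathrm Q_a\mathrm{DE}_\alpha$. Then $\mathcal A$ is Borel, and the assumption holds for $\overline{\mathcal A}$ as well. For thin $u:\mathcal C\to\mathcal F$ there is a homeomorphism $h$ with $h\circ u=d$, where $d$ is the map of Note 3.5. Then $u^{-1}(\mathcal A)=d^{-1}(h(\mathcal A))$. So, over the alphabet $\{0,1\}$,

$$u^{-1}(\mathcal A)\in\mathrm Q_a\mathrm{DE}_\alpha\quad\text{for every thin }u:\mathcal C\to\mathcal F.\tag{6}$$

*Case 1: $a\ge2$, or $\alpha$ is not finite.* Corollary 4.6, applied to $a-1$, gives a set $\mathcal H\notin\mathrm Q_a\mathrm{DE}_\alpha$. It has a half $\mathbf\Sigma^0_a$-cover of height $\alpha$ if $\alpha$ is countable, and it is $\mathbf\Sigma^0_{a+1}$ if $\alpha=*$. Apply Claim 2 with $E=\mathcal F$ to both $\mathcal A$ and $\overline{\mathcal A}$. By (6), alternative (I) fails both times. So outside some countable $Z$, both sets are continuous preimages of $\mathcal H$. By Note 2.4, $\mathcal A-Z$ has a $\mathbf\Sigma^0_a$-cover of height $\alpha$ in the Polish space $\mathcal F-Z$.

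If $a\ge2$, the sets of this cover are $\mathbf\Sigma^0_a$ in $\mathcal F[Z]$, since $\mathcal F-Z$ is a closed subspace of $\mathcal F[Z]$. Add $Z\cap\mathcal A$ to $Y_0$ and $Z-\mathcal A$ to $N_0$.

If $a=1$, extend the sets of the cover to open subsets of $\mathcal F$ and move each index $\xi$ to $1+\xi$. Then put $Y_0=Z\cap\mathcal A$ and $N_0=Z-\mathcal A$. An infinite height is unchanged by this shift, and a countable height stays countable. In both situations we have the required cover.

*Case 2: $a=1$ and $\alpha=c$ is finite.* Call a cover or half cover *reduced* if it is open, has height $c$, and has $Y_0=N_0=\emptyset$. Let $E=\partial\mathcal A$. It suffices to find a countable $Z$ such that $\mathcal A$, restricted to $E-Z$, has a reduced cover. For then we extend its sets to open subsets of $\mathcal F$ and put

$$Y_0=\operatorname{int}\mathcal A\cup(Z\cap\mathcal A),\qquad N_0=\operatorname{int}\overline{\mathcal A}\cup(Z-\mathcal A).$$

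Suppose there is no such $Z$. Choose a Borel set $\mathcal H\subseteq\mathcal C$ with a reduced half cover but no reduced cover. For $c=0$ take $\mathcal H=\emptyset$. For $c\ge1$ take the set $\mathcal S$ from the proof of Corollary 4.6 with $\beta=c-1$, and shift the indices by one.

For the rest of this case, $\pi$ is the block sum map on $\mathcal C$. The set $D=\pi^{-1}(d(\mathcal C))$ is a nowhere dense Cantor set in $\mathcal C$. Let $q=d^{-1}\circ\pi:D\to\mathcal C$. Then $q^{-1}(\mathcal H)$ has a reduced half cover in $D$. Apply Claim 2 to $E$ and this set, with $D$ in the role of $\mathcal C$. If (II) held for both $\mathcal A$ and $\overline{\mathcal A}$, Note 2.4 would give the excluded set $Z$. So, after exchanging $\mathcal A$ and $\overline{\mathcal A}$ if necessary, there is a thin $u:D\to E$ with $u^{-1}(\mathcal A)=q^{-1}(\mathcal H)$.

We extend $u$ to $\mathcal C$. For each $\sigma$ such that $\mathcal F_\sigma$ meets $u(D)$, choose a nowhere dense Cantor set $C_\sigma\subseteq\mathcal F_\sigma$ that contains a point of $\mathcal A$, a point of $\overline{\mathcal A}$ and a point outside $u(D)$. This is possible because $u(D)$ is a nowhere dense subset of $\partial\mathcal A$. There are finitely many such $\sigma$ of each length, so

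$$C'=u(D)\cup\bigcup_\sigma C_\sigma$$

is compact. It is meager and has no isolated points, so it is a nowhere dense Cantor set. Moreover $u(D)$ is nowhere dense in $C'$. By the extension theorem for Cantor space, $u$ extends to a homeomorphism $v:\mathcal C\to C'$. Put $\mathcal A'=v^{-1}(\mathcal A)$. The choice of the sets $C_\sigma$ gives $D\subseteq\partial\mathcal A'$.

By (6), $\mathcal A'$ has a $\mathbf W_1$-cover of height $c$. Apply Lemma 2.5 to the fibers $\pi^{-1}(d(y))$ for $y\in\mathcal C$. This gives a cover for $\mathcal H$. By (5), each piece $P$ is transformed into the open set $d^{-1}(\pi(\operatorname{int}P))$. A piece of index 0 lies in $\mathcal A'$ or in $\overline{\mathcal A'}$. Its interior therefore misses $D$, and its transform is empty. So $\mathcal H$ has a reduced cover, a contradiction.

**(e):** The classes increase with both parameters. Corollary 3.4 and (1) give

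$$\mathrm Q_a\mathrm{DE}_\alpha\subseteq\mathbf B_{a+1,*}=\mathbf B_{a+2,0}\subseteq\mathrm Q_{a+2}\mathrm{DE}_0.$$

So the first two conditions are sufficient. The third is [8, Theorem 4.2], and we include the short argument. List the pieces of a $\mathbf W_{b+1}$-cover of height 0. The complement of each piece is a countable union of sets defined by queries with $b$ blocks. Ask all these queries, and always guess the label of the first piece not yet refuted.

Conversely, if $b\in\{a,a+1\}$ and $\beta<\alpha$, the inclusion fails by Corollary 4.6(i) and Note 3.5. The same separation, with Corollary 3.4, shows that $\mathbf B_{n,\gamma}\subsetneq\mathbf B_{n,\gamma+1}$ for all finite $n\ge1$ and countable $\gamma$. Thus the classes $\mathbf B_{n,\gamma}$ increase strictly in the lexicographic order of $(n,\gamma)$, apart from the equalities (1).

Now let $b<a$ and suppose the inclusion holds. By (b), every set in $\mathbf B_{a+1,\alpha}$ has a copy in $\mathrm Q_b\mathrm{DE}_\beta\subseteq\mathbf B_{b+1,\beta}$. Hence $\mathbf B_{a+1,\alpha}\subseteq\mathbf B_{b+1,\beta}$. This forces $b=a-1$, $\alpha=0$ and $\beta=*$.

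**(a):** By Corollary 3.4 only strictness remains. By the proof of (e) there is a set $\mathcal A\in\mathbf B_{a+1,\alpha}-\mathbf B_{a,\alpha}$. By (b), some copy of it lies in $\mathrm Q_a\mathrm{DE}_\alpha-\mathbf B_{a,\alpha}$. By (c), $\pi^{-1}(\mathcal A)$ lies in $\mathbf B_{a+1,\alpha}-\mathrm Q_a\mathrm{DE}_\alpha$. ∎
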